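# On the optimality of pairwise balanced allocations: a short proof of a theorem of Burr and Graham

Claude

*Autonomous unpublished manuscript*

In integer programming, a solution which resists all small changes may still be far from the best one. Burr and Graham [1] found a family of problems in which this cannot happen, and the purpose of this note is to give a short proof of their result.

The data are a strictly convex function $f$ of a real variable, a real number $\alpha>0$, and integers $r\ge 1$ and $M,N\ge 0$. The problem is to minimize

$$\sum_{i=1}^r f(m_i+\alpha n_i)$$

over nonnegative integers $m_i,n_i$ satisfying

$$\sum_{i=1}^r m_i=M,\qquad \sum_{i=1}^r n_i=N.$$

We use the terminology of [1], regarding each pair $(m_i,n_i)$ as a lattice point. The coordinates of a point $X$ are written $X_1,X_2$, and $X\le Y$ means that $X_1\le Y_1$ and $X_2\le Y_2$. The *weight* of $X$ is $w(X)=X_1+\alpha X_2$. A *feasible allocation* is a list of $r$ lattice points $X\ge 0$, not necessarily distinct, with sum $(M,N)$. Its *cost* is the sum of $f(w(X))$ over the list. It is *globally optimal* if no feasible allocation costs less. It is *locally optimal* if its cost cannot be lowered by replacing two of its points with two nonnegative lattice points having the same sum.

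**THEOREM** (Burr and Graham): *If $\alpha$ is irrational, every locally optimal feasible allocation is globally optimal.*

The only earlier proof known to us is that of [1]. It takes nine lemmas to show that a locally optimal allocation is unique, most of the labor going into case analyses of a lattice point inside a triangle and of two crossing segments. We also prove uniqueness, but by showing that a locally optimal allocation makes the largest weight as small as possible. One choice of lattice basis then replaces both case analyses.

Our Lemma 1 is the "spanning rectangle" criterion of [1, Lemma 2], which we prove afresh. Its applications below to a point of a segment and to a corner of a rectangle follow Lemmas 5 and 3 of that paper. Lattice triangles of area $\frac12$ appear in the closing remarks of [1]. They are a basic tool in the algorithm of McCormick, Smallwood and Spieksma [3] for scheduling jobs of two lengths, and in its recent application to fair division by Chen, Wong and Zhang [2]. No result of these papers is assumed here.

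From now on all allocations are feasible and $\alpha$ is irrational, so that distinct lattice points have distinct weights.

**LEMMA 1:** *Let $U$ and $V$ be points of a locally optimal allocation. Then no lattice point $Y$ with $0\le Y\le U+V$ has weight strictly between $w(U)$ and $w(V)$.*

Proof: Suppose that $w(Y)=\lambda w(U)+(1-\lambda)w(V)$ with $0<\lambda<1$. The lattice point $Y'=U+V-Y$ is nonnegative and has weight $(1-\lambda)w(U)+\lambda w(V)$. Applying strict convexity to both weights and adding, we obtain

$$f(w(Y))+f(w(Y'))<f(w(U))+f(w(V)),$$

contrary to local optimality. ∎

**LEMMA 2:** *Let $R$ be the heaviest point of a locally optimal allocation $A$. Then every allocation $B$ for the same problem has a point of weight at least $w(R)$.*

Proof: Let $P$ be the lightest point of $A$. If $P=R$, the average weight in $B$ is $w(R)$ and we are done. So let $w(P)<w(R)$.

We begin by choosing a basis. By Lemma 1 no lattice point is interior to the segment $PR$, so the coordinates of $R-P$ are coprime. Hence there is a lattice point $Q$ with $\det(R-P,\,Q-P)=\pm1$. Adding a suitable integer multiple of $R-P$ to $Q$, we arrange that

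$$w(P)<w(Q)<w(R);$$

equality cannot occur, since $Q$ is off the line $PR$. The point $P+R-Q$ satisfies the same determinant and weight conditions. By Lemma 1, $Q$ and $P+R-Q$ are not both nonnegative. Interchanging them if necessary, we may assume that $P+R-Q$ has a negative coordinate. We take it to be the first, the argument for the second being the same with subscripts exchanged. Thus

$$Q_1>P_1+R_1. \tag{1}$$

The vectors $P-Q$ and $R-Q$ have determinant $\pm1$, so each lattice point $X$ can be written uniquely as

$$X=Q+a(P-Q)+b(R-Q) \tag{2}$$

with integers $a=a(X)$ and $b=b(X)$. If $X\ge0$, then $a$ and $b$ are not both positive, for otherwise (1) would give $X_1\le P_1+R_1-Q_1<0$. Taking weights in (2), we conclude that for $X\ge 0$,

$$a\ge1\ \text{ implies }\ w(X)\le w(P),\qquad b\ge1\ \text{ implies }\ w(X)\ge w(R). \tag{3}$$

Next we show that every point of $A$ is $P$, $Q$ or $R$. Suppose that $A$ has some other point $X$. Then $w(P)<w(X)<w(R)$, so $a,b\le0$ by (3). From (1) and (2) we get $X_1\ge Q_1$. Also $Q\ge0$, because $(1-a-b)Q=X-aP-bR\ge0$. Choose $T\in\{P,R\}$ so that $w(Q)$ lies strictly between $w(T)$ and $w(X)$, and put

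$$Y=(Q_1,\ \min(Q_2,T_2)).$$

Then $0\le Y\le X+T$. If $Q_2\le T_2$ we have $Y=Q$. Otherwise $w(T)<w(Y)<w(Q)$, since $T_1<Q_1$. Either way $w(Y)$ lies strictly between $w(T)$ and $w(X)$, contradicting Lemma 1.

Finally, $b(P)=b(Q)=0$ and $b(R)=1$, so the sum of $b$ over $A$ is positive. But $b$ is an affine function, and $A$ and $B$ each consist of $r$ points with sum $(M,N)$, so $b$ has the same sum over $B$. Hence some point of $B$ has $b\ge1$, and by (3) its weight is at least $w(R)$. ∎

The theorem now follows quickly. Let $A$ and $B$ be locally optimal allocations for the same problem. By Lemma 2, applied in both directions, their heaviest points have equal weight and are therefore the same point $R$. If $r>1$, deleting one copy of $R$ from each leaves two locally optimal allocations of $r-1$ points with sum $(M,N)-R$. By induction on $r$, then, $A$ and $B$ agree up to order. There are only finitely many allocations, so a globally optimal one exists. It is in particular locally optimal, and so every locally optimal allocation is a rearrangement of it. This proves the theorem. ∎

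The cost entered the argument only through Lemma 1, whose conclusion does not involve $f$. Consequently the optimal allocation is the same for every strictly convex $f$. The conclusion of Lemma 1 also holds for the objective

$$\sum_{i<j}|m_i+\alpha n_i-(m_j+\alpha n_j)|,$$

since replacing $U,V$ by $Y,Y'$ decreases $|w(U)-w(V)|$ and, by convexity, does not increase $|w(U)-c|+|w(V)-c|$ for any $c$. For irrational $\alpha$ we thus recover the equivalence of linear and nonlinear problems which gives [1] its title. Irrationality was needed only to exclude ties in weight; an example in [1] with $\alpha=2$ shows that it cannot be dropped from the theorem.

Burr and Graham conjectured that the theorem persists for the objective

$$\sum_{i=1}^r f(m_i+\alpha n_i+\gamma_i)$$

with given constants $\gamma_i$. We close by observing that it does not. Take any irrational $\alpha$ with $2<\alpha<3$, and let $r=3$, $(M,N)=(3,1)$ and $(\gamma_1,\gamma_2,\gamma_3)=(3-\alpha,0,2)$. For the allocation $(0,1),(3,0),(0,0)$ the arguments of $f$ are $3,3,2$. The first two are equal, so no exchange between the first two points helps. An exchange involving the third point replaces the arguments $3,2$ by $3-t,\,2+t$, where $t=0$ or $t\ge1$, and by convexity this does not help either. The allocation is therefore locally optimal. However, the allocation $(2,0),(0,1),(1,0)$ has arguments $5-\alpha,\alpha,3$, and it costs less because $f(5-\alpha)+f(\alpha)<f(2)+f(3)$.
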